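# ISS at and between Switching Instants of Randomly Switched Systems with Uniform Holding Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what an input-to-state stability (ISS) estimate in $L_1$ at the switching instants of a nonlinear system says about its state at deterministic times. The holding times are i.i.d. uniform, the modes are i.i.d., and the disturbances are deterministic. No Lyapunov function is assumed. We show that the estimate is equivalent to ISS in $L_1$ averaged over windows $[t,t+t^c]$, for any $0<c<1$, and that it is strictly weaker than ISS in $L_1$ at all times. It implies the latter under two conditions: its transient term is $o(\nu^{-1/2})$ in the number $\nu$ of switches, and the number $\Theta(w)$ of switches needed to settle from level $w$ satisfies $\int^\infty w^{-2}\log\log\Theta(w)\,\mathrm dw<\infty$. The first condition cannot be relaxed to $O(\nu^{-1/2})$. For every $\Theta(w)\ge w^8$ that violates the second, we construct a smooth system with an exponential estimate at switching instants, whose state a bounded input drives to infinity in probability along a sequence of times.

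## I. Introduction

Input-to-state stability [1] bounds the state of a system by a decaying function of the initial condition plus a function of the size of the disturbance. For deterministic systems it is enough to check such a bound at periodic sampling times, because the growth of the state between samples can be controlled [2].

When a system switches at random, the convenient sampling times are the switching instants. Chatterjee and Liberzon [3] introduced *ISS in $L_1$ at switching instants*. They derived it from multiple Lyapunov functions for switching signals with uniform holding times, and used it as the objective of controller synthesis. In [3, §III-C] they describe the passage from this estimate to one at a given time $t$ as a difficult interpolation problem.

This article asks what the property itself means in real time. Is it ISS in $L_1$ in another form, or is it a different property? If it is different, which estimates at switching instants can be interpolated?

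The closest results known to us all say that little is lost by looking only at the jumps. In the absence of inputs, stability at all times is deduced from Lyapunov estimates at switching instants in [4]. Exponential mean stability of positive semi-Markov jump linear systems is decided by the embedded discrete-time system [5]. For time-homogeneous piecewise deterministic processes, invariant measures and recurrence properties correspond to those of an associated chain [6], [7]. These arguments rely on summable decay, linearity or time homogeneity. None of these is available for a nonlinear system under a persistent time-varying input. Uniform $L_1$ bounds for inhomogeneous discrete-time processes are given in [8], [9], under drift or supermartingale hypotheses that an ISS estimate does not supply.

We find that, for the switching signals with uniform holding times of [3], the two properties differ. ISS at switching instants is precisely ISS averaged over windows of polynomial length (Theorem 3). It can be interpolated under one condition on the rate of decay and one on the growth of the settling time (Theorem 5). Both conditions are sharp (Proposition 6 and Theorem 7).

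The reason is that the $\nu$-th switching instant is spread over an interval of length about $\sqrt\nu$. To aim at a given time $t$ we therefore restart the estimate repeatedly, each time replacing the remaining time by a power of itself. About $\log\log t$ restarts are needed, and each may fail with a small probability. Our main example shows that these failures can accumulate.

Three ideas below have antecedents. The link between sampling along a random walk and averaging over windows of length $\sqrt t$ is classical in summability theory [10], [11]. Attractive but unstable equilibria go back to Vinograd; see [12]. The device of lining up rare excursions so that they overlap at one fixed time is taken from Pemantle and Rosenthal [8, §3]. Here it has to be realized by a smooth time-invariant system, and in such a way that no input can produce the same effect at a switching instant.

Section II sets up the model and the three stability properties. Section III states the results, and Section IV proves them. Section V contains remarks on other switching signals.

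## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the essential supremum on $[0,\infty[$, and $\mathbb N_0=\{0,1,\dots\}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

### A. Randomly switched systems

Let $\mathcal P$ be a finite index set containing $1$. For $i\in\mathcal P$ let $f_i:\mathbb R^n\times\mathbb R^k\to\mathbb R^n$ be continuously differentiable, with $f_i(0,0)=0$. We consider

$$\dot x=f_\sigma(x,d),\qquad x(0)=x_0, \tag{1}$$

where the input $d$ is a deterministic, measurable, essentially bounded function of time.

**Definition 1** ([3, Definition 6]). Let $S_1,S_2,\dots$ be uniform on $[0,T]$, and let $J_1,J_2,\dots$ take the value $i\in\mathcal P$ with probability $q_i\in\,]0,1[$. All these variables are independent. Put $\tau_0=0$ and $\tau_\nu=S_1+\dots+S_\nu$. The signal defined by $\sigma=J_\nu$ on $[\tau_{\nu-1},\tau_\nu[$ is of *class UH*, and the $\tau_\nu$ are its *switching instants*. ◇

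Since the modes are i.i.d., a switching instant may leave the mode unchanged.

Throughout the article $\sigma$ is of class UH, and the unit of time is chosen so that $T=1$. We also assume that each subsystem is forward complete. This is needed for solutions of (1) to exist almost surely, because $\sigma$ stays in any given mode over any given bounded interval with positive probability.

### B. Three forms of input-to-state stability

Let $(X_t)$ be a family of nonnegative random variables depending on $x_0$ and $d$. We call it *ISS in $L_1$* if there are $\alpha,\gamma\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that

$$\mathsf E[\alpha(X_t)]\le\beta(\|x_0\|,t)+\gamma(\|d\|_\infty)\qquad\text{for all }x_0,\ d,\ t.$$

**Definition 2.** The system (1) is ISS in $L_1$

- **(S)** *at switching instants* if $(\|x(\tau_\nu)\|)_{\nu\in\mathbb N_0}$ is ISS in $L_1$;
- **(A)** *at all times* if $(\|x(t)\|)_{t\ge0}$ is ISS in $L_1$;
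- **(W$_c$)** *over windows of exponent $c$* if $(\|x(t+Ut^c)\|)_{t\ge0}$ is ISS in $L_1$, where $U$ is uniform on $[0,1]$ and independent of the variables in Definition 1. ◇

Property (S) is [3, Definition 1]; including $\nu=0$ makes no difference. Property (A) is the one sought in [3, §III-C]. Written out for $t>0$, (W$_c$) reads

$$\frac1{t^c}\int_t^{t+t^c}\mathsf E\bigl[\alpha(\|x(s)\|)\bigr]\,\mathrm ds\le\beta(\|x_0\|,t)+\gamma(\|d\|_\infty).$$

The functions $\alpha,\beta,\gamma$ may differ from one property to another.

## III. Analysis Results

### A. A characterization in real time

**Theorem 3.** *For every $c\in\,]0,1[$, the system (1) has property (S) if and only if it has property (W$_c$). In particular, (A) implies (S).*

### B. Interpolation between switching instants

It is useful to measure the state by the same function on both sides of the estimate.

**Assumption 4.** There are a continuous, positive definite, radially unbounded $V:\mathbb R^n\to[0,\infty[$, and functions $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$, such that

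$$\mathsf E[V(x(\tau_\nu))]\le\beta(V(x_0),\nu)+\gamma(\|d\|_\infty) \tag{2}$$

for all $x_0$, $d$ and $\nu\in\mathbb N_0$. ◇

This only restates (S), since one may take $V=\alpha(\|\cdot\|)$. We call $\Theta\in\mathcal K_\infty$ a *settling function* of $\beta$ if $\beta(w,\Theta(w))\le1$ for all large $w$.

**Theorem 5.** *Consider the system (1) under Assumption 4, and suppose that*

- *(I1) $\displaystyle\liminf_{\nu\to\infty}\sqrt\nu\,\beta(w_*,\nu)=0$ for some $w_*>0$;*
- *(I2) $\beta$ has a settling function $\Theta$ with*

$$\int^\infty\frac{\log\log\Theta(w)}{w^2}\,\mathrm dw<\infty. \tag{3}$$

*Then (1) is ISS in $L_1$ at all times.*

### C. Sharpness of the two conditions

**Proposition 6.** *Let every subsystem be the planar system without inputs*

$$\dot x_1=x_1(x_1x_2-\|x\|^4)-x_2^3,\qquad \dot x_2=x_2(x_1x_2-\|x\|^4)+x_1x_2^2. \tag{4}$$

*Then (2) holds with $V=\|x\|^6$ and some $\beta(w,\nu)\le C(1+w)(1+\nu)^{-1/2}$, so that (I2) holds with $\Theta(w)=w^3$. However, the origin is not Lyapunov stable, and (A) fails.*

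The estimates obtained in [3] decay exponentially in $\nu$, so they satisfy (I1). Exponential decay is still not enough.

**Theorem 7.** *Let $\sigma$ be any signal of class UH. Let $\Theta\in\mathcal K_\infty$ satisfy $\Theta(w)\ge w^8$ for large $w$, and suppose that the integral in (3) diverges. Then there are forward complete $C^\infty$ subsystems on $\mathbb R^3$, with a scalar input, that have the following properties.*

*(a) For some $\rho\in\mathcal K_\infty$, $\eta\in\,]0,1[$ and $C>0$,*

$$\mathsf E\bigl[\|x(\tau_\nu)\|\bigr]\le\rho(\|x_0\|)\,\eta^\nu+C\|d\|_\infty\qquad\text{for all }x_0,\ d,\ \nu,$$

*and $\Theta$ is a settling function of $\beta(w,\nu)=\rho(w)\eta^\nu$.*

*(b) There are an input with $\|d\|_\infty\le2$ and deterministic times $t_j\to\infty$ such that the solution from $x_0=0$ satisfies $\|x(t_j)\|\to\infty$ in probability. In particular, (A) fails.*

### D. Discussion

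Fix $\Theta\in\mathcal K_\infty$ with $\Theta(w)\ge w^8$ for large $w$. By Theorems 5 and 7, *all systems that admit an exponentially decaying estimate (2) with settling function $\Theta$ have property (A) if and only if (3) holds.* The lower bound on $\Theta$ is a mild normalization: adding $w^8$ to a settling function gives another settling function and does not affect (3). The conditions are sharp for classes of systems in this sense. We do not claim that they are necessary for an individual system.

For $\beta(w,\nu)=\rho(w)\eta^\nu$ the threshold is triply exponential. Interpolation is always possible if $\rho(w)\le\exp\exp\exp(w^p)$ for some $p<1$ and all large $w$. It can fail for $p=1$.

The Lyapunov hypotheses of [3, Theorem 8] lie well inside the admissible range. There one has functions $V_i$ with $V_i\le\mu V_j$ and decay rates $\lambda_i$, and $\eta:=\mu\,\mathsf E[e^{-\lambda_{J_1}S_1}]<1$. For $V=\min_iV_i$ this gives
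$$\mathsf E[V(x(\tau_{\nu+1}))]\le\eta\,\mathsf E[V(x(\tau_\nu))]+\gamma_0(\|d\|_\infty)$$
with some $\gamma_0\in\mathcal K_\infty$. Thus (2) holds with $\beta(w,\nu)=w\eta^\nu$, and Theorem 5 yields (A). Theorem 7 shows that (A) cannot be deduced from the conclusion of [3, Theorem 8] alone.

## IV. Proofs

Unless stated otherwise, $r=\|x_0\|$ and $D=\|d\|_\infty$. Let $N(t)=\max\{\nu:\tau_\nu\le t\}$, and let $\mathfrak G_\nu$ be the sigma-algebra generated by $(S_i,J_i)_{i\le\nu}$. We use four standard facts.

**(F1) Restart.** Let $\kappa$ be a finite $(\mathfrak G_\nu)$-stopping time. Given $\mathfrak G_\kappa$, the process $x(\tau_\kappa+\cdot)$ solves (1) from $x(\tau_\kappa)$, with an independent copy of $\sigma$ and with the input $d(\tau_\kappa+\cdot)$, whose norm is at most $D$.

**(F2) Growth over one holding interval.** There is $\Phi\in\mathcal K_\infty$, with $\Phi\ge\mathrm{id}$, such that
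$$\|x(t)\|\le\Phi(\|x(s)\|\vee D)\qquad\text{whenever }\tau_\nu\le s\le t\le\tau_{\nu+1}.$$
Indeed, for a forward complete system, the set reachable in bounded time from a compact set, with inputs in a compact set, is bounded [13, Proposition 5.1]. By Gronwall's inequality this set shrinks to the origin with the initial state and the input. Choosing $m$ with $\mathsf P(\tau_m<t_0)\le\varepsilon$ and iterating, we get

$$\mathsf P\Bigl(\sup_{t\le t_0}\|x(t)\|>\Phi^{\circ m}(r\vee D)\Bigr)\le\varepsilon. \tag{5}$$

**(F3) Fluctuations.** The variable $\tau_\nu$ has mean $\nu/2$ and variance $\nu/12$. By Chebyshev's inequality, for each $\varepsilon>0$ there is $K\ge1$ with the following property. For each $t\ge K^2$, with probability at least $1-\varepsilon$,
$$N(s)\in\mathcal I_t:=\{\nu\in\mathbb N_0:|\nu-2t|\le K\sqrt t\}\qquad\text{whenever }|s-t|\le\sqrt t.$$
The set $\mathcal I_t$ has at most $3K\sqrt t$ elements, each at least $t$.

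**(F4) Densities.** For $m\ge1$ the density $p_m$ of $\tau_m$ satisfies
$$p_m(s)\le Cm^{-1/2}\bigl(1+|s-m/2|/\sqrt m\bigr)^{-3}.$$
The local limit theorem gives $p_m\le Cm^{-1/2}$. Moreover, $p_m$ is symmetric and unimodal, so $\frac23|u|^3p_m(m/2+u)\le m/12$. The two bounds together give the claim.

**Lemma 8.** *A family $(X_t)$ is ISS in $L_1$ if and only if, for each $\varepsilon>0$, there is a function $b_\varepsilon(r,D,t)=\beta_\varepsilon(r,t)+\gamma_\varepsilon(D)$, with $\beta_\varepsilon\in\mathcal{KL}$ and $\gamma_\varepsilon\in\mathcal K_\infty$, such that $\mathsf P(X_t>b_\varepsilon(r,D,t))\le\varepsilon$ for all $x_0,d,t$.*

*Proof.* Necessity follows from Markov's inequality and the weak triangle inequality $\psi(u+v)\le\psi(2u)+\psi(2v)$ for nonnegative nondecreasing $\psi$.

For sufficiency, let $\beta_k,\gamma_k$ correspond to $\varepsilon=2^{-k}$, $k\ge1$. Choose $\alpha\in\mathcal K_\infty$ with $\alpha(2\beta_k(k,0)+2\gamma_k(k))\le k$ for every $k$. The least $k$ for which $X_t\le\beta_k(r,t)+\gamma_k(D)$ is almost surely finite, and it equals a given $k$ with probability at most $2^{1-k}$. Hence
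$$\mathsf E[\alpha(X_t)]\le\sum_k2^{1-k}\alpha(2\beta_k(r,t))+\sum_k2^{1-k}\alpha(2\gamma_k(D)).$$
For $k\ge r\vee D$ the $k$-th terms are at most $k2^{1-k}$. The series thus converge uniformly for bounded $r$ and $D$, and define functions of class $\mathcal{KL}$ and $\mathcal K_\infty$. □

Call a function of $(r,D,t)$ an *ISS bound* if it is dominated by some $\beta(r,t)+\gamma(D)$. If $b$ is an ISS bound and $\Psi\in\mathcal K_\infty$, then so is $\Psi(b\vee D)$. By (5), for the families in Definition 2 the condition of Lemma 8 need only be checked for times beyond some $t_0(\varepsilon)$.

### Proof of Theorem 3

*Step 1: (S) implies (W$_{1/2}$).* Fix $\varepsilon$, take $K$ from (F3), and let $t\ge K^2$. Given all the holding times and modes, the point $t+U\sqrt t$ falls in any one holding interval with probability at most $t^{-1/2}$. By (F2) and (F3),
$$\mathsf P\bigl(\|x(t+U\sqrt t)\|>\Phi(R\vee D)\bigr)\le\varepsilon+t^{-1/2}\sum_{\nu\in\mathcal I_t}\mathsf P(\|x(\tau_\nu)\|>R).$$
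Take $R=b_{\varepsilon/(3K)}(r,D,t)$, with $b$ furnished by (S) and Lemma 8. The right-hand side is then at most $2\varepsilon$, and Lemma 8 gives (W$_{1/2}$).

*Step 2: the path of $\sigma$ does not determine $N(s)$.* A *run* is a maximal interval on which $\sigma$ is constant. Let the $l$-th run have mode $i_l$ and length $R_l$, and let it consist of $M_l$ holding intervals. Let $\mathfrak V$ be generated by the whole path of $\sigma$, that is, by $(i_l,R_l)_{l\ge1}$. Since $d$ is deterministic, $x(\cdot)$ is $\mathfrak V$-measurable.

Given the modes $(i_l)$, the runs with their lists of holding times are independent, and
$$\mathsf P(M_l=m,\ R_l\in\mathrm du)=(1-q_{i_l})\,q_{i_l}^{m-1}p_m(u)\,\mathrm du.$$
The runs remain independent given $\mathfrak V$. On $[0,1]$ we have $p_m(u)=u^{m-1}/(m-1)!$. So if $R_l\le1$, the conditional law of $M_l-1$ given $\mathfrak V$ is Poisson with mean $q_{i_l}R_l$.

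Let $\Lambda(s)$ be the sum of $q_{i_l}R_l$ over the runs of length at most $1$ that are completed by time $s$. Given $\mathfrak V$, the variable $N(s)$ is the sum of a Poisson variable of mean $\Lambda(s)$ and an independent integer variable. The atoms of a Poisson law of mean $\Lambda$ are at most $\Lambda^{-1/2}$. Therefore

$$\mathsf P(N(s)=m\mid\mathfrak V)\le\Lambda(s)^{-1/2}\qquad\text{for all }m. \tag{6}$$

The events $\{J_{i-1}\ne J_i\ne J_{i+1},\ S_i\ge1/2\}$, for $i=2,5,8,\dots$, are independent and have the same positive probability. Each contributes at least $\min_jq_j/2$ to $\Lambda$. By the law of large numbers there is $c_0>0$ with $\mathsf P(\Lambda(\tau_{\nu-1})\ge c_0\nu)\to1$.

*Step 3: (W$_{1/2}$) implies (S).* Fix $\varepsilon$. Put $\Delta=[\nu/2-K\sqrt\nu,\ \nu/2+K\sqrt\nu]$ and
$$G=\bigl\{S_\nu\ge\varepsilon,\ \ \Lambda(\tau_{\nu-1})\ge c_0\nu,\ \ [\tau_{\nu-1},\tau_\nu]\subseteq\Delta\bigr\}.$$
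For a suitable $K=K(\varepsilon)$ and all large $\nu$, we have $\mathsf P(G)\ge1-3\varepsilon$.

Let $B=G\cap\{\|x(\tau_\nu)\|>\Phi(R\vee D)\}$. On $B$, (F2) forces $\|x(s)\|>R$ throughout $[\tau_{\nu-1},\tau_\nu[$, an interval of length at least $\varepsilon$. By Fubini's theorem and (6),
$$\varepsilon\,\mathsf P(B)\le\int_\Delta\mathsf P\bigl(N(s)=\nu-1,\ \Lambda(s)\ge c_0\nu,\ \|x(s)\|>R\bigr)\,\mathrm ds\le\frac1{\sqrt{c_0\nu}}\int_\Delta\mathsf P(\|x(s)\|>R)\,\mathrm ds.$$
For large $\nu$, the interval $\Delta$ is covered by at most $4K+1$ windows $[t,t+\sqrt t]$ with $\nu/4\le t\le\nu$. Take $R=b_\delta(r,D,\nu/4)$, with $b$ furnished by (W$_{1/2}$). The last integral is then at most $(4K+1)\delta\sqrt\nu$. A small $\delta=\delta(\varepsilon)$ gives $\mathsf P(B)\le\varepsilon$, and Lemma 8 yields (S).

*Step 4: the exponent is immaterial.* Let $c\le c'<1$ and $t\ge1$. The window $[t,t+t^{c'}]$ is covered by consecutive windows $[s,s+s^c]$, with $s\ge t$, of total length at most $3t^{c'}$. Hence (W$_c$) implies (W$_{c'}$). It remains to show that (W$_c$) implies (W$_{c^2}$).

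For large $t$, define $s\ge t/2$ by $s+s^c=t-t^c-1$. Let $U'$ be a further independent uniform variable, and let $\kappa$ be the first index with $\tau_\kappa\ge s+U's^c$. By (W$_c$) and (F2), with probability at least $1-\varepsilon$,
$$\|x(\tau_\kappa)\|\le R:=\Phi\bigl(b_\varepsilon(r,D,t/2)\vee D\bigr).$$
The remaining time $u=t-\tau_\kappa$ lies in $[t^c,3t^c]$. So $[t,t+t^{c^2}]$ is contained in $\tau_\kappa+[u,u+u^c]$ and fills at least a third of it. Condition on $U'$, restart at $\tau_\kappa$, and apply (W$_c$) again. This gives
$$\mathsf P\bigl(\|x(t+Ut^{c^2})\|>b_\varepsilon(R,D,0)\bigr)\le\varepsilon+3\varepsilon.$$
Since $b_\varepsilon(R,D,0)$ is an ISS bound, (W$_{c^2}$) follows.

Finally, (A) implies (W$_c$) by averaging, and hence implies (S). □

### Proof of Theorem 5

Choose $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$.

*Step 1: boundedness in probability.* We show that for all $\varrho,\varepsilon>0$ there is $R$ such that

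$$\mathsf P(\|x(t)\|>R)\le2\varepsilon\qquad\text{for all }t\ge0,\text{ whenever }r\vee D\le\varrho. \tag{7}$$

Let $\ell_j=2^{(4/3)^j}$ and $w_j=\Theta^{-1}(\ell_j)$. Then

$$\sum_j\frac1{w_j}=\int_0^\infty\frac{\#\{j:\ell_j\le\Theta(w)\}}{w^2}\,\mathrm dw. \tag{8}$$

The numerator vanishes near $0$, and for large $w$ it is a constant multiple of $\log\log\Theta(w)$ up to a bounded error. So the sum is finite by (3). Put
$$\delta_j=\ell_j^{-2/9}+\frac{1+\gamma(\varrho)}{w_j}.$$
Choose $j_0$ so large that $\sum_{j\ge j_0}\delta_j\le\varepsilon$ and, for $j\ge j_0$,
$$w_j\ge\alpha_2(\varrho),\qquad\beta(w_j,\ell_j)\le1,\qquad\ell_{j+1}\ge5\ell_j.$$
By (5) there is $R$ such that $\mathsf P(\|x(t)\|>R)\le\varepsilon$ whenever $t\le\ell_{j_0+1}$, $V(x_0)\le w_{j_0}$ and $D\le\varrho$. Define
$$F_j=\sup\bigl\{\mathsf P(\|x(t)\|>R):\ \ell_j\le t\le\ell_{j+1},\ V(x_0)\le w_j,\ D\le\varrho\bigr\},$$
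so that $F_{j_0}\le\varepsilon$.

Let $j\ge j_0$, take $(t,x_0,d)$ admissible for $F_{j+1}$, and put $\nu=\lfloor2t-4\ell_j\rfloor$. Then $\ell_{j+1}\le\nu\le2\ell_j^{16/9}$, and the mean of $t-\tau_\nu$ lies in $[2\ell_j,2\ell_j+\frac12]$. Chebyshev's inequality gives
$$\mathsf P\bigl(t-\tau_\nu\notin[\ell_j,3\ell_j]\bigr)\le\frac{\nu/12}{(\ell_j/2)^2}\le\ell_j^{-2/9}.$$
Since $\beta(w_{j+1},\nu)\le1$, (2) and Markov's inequality give
$$\mathsf P\bigl(V(x(\tau_\nu))>w_j\bigr)\le\frac{1+\gamma(\varrho)}{w_j}.$$
Outside these two events, the system restarted at $\tau_\nu$ has data admissible for $F_j$. Thus $F_{j+1}\le F_j+\delta_j$. So $F_j\le2\varepsilon$ for all $j\ge j_0$, which proves (7).

*Step 2: stability in probability.* We show that for all $\varepsilon,\varepsilon'>0$ there is $\delta>0$ such that $\mathsf P(\|x(t)\|>\Phi(\varepsilon'))\le5\varepsilon$ for all $t\ge0$, whenever $r\vee D\le\delta$.

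Let $\kappa(s)$ be the first index with $\tau_{\kappa(s)}\ge s$. By (7) with $\varrho=1$ and by (F2), there is $\bar w$ such that $V(x(\tau_{\kappa(s)}))\le\bar w$ with probability at least $1-2\varepsilon$, for every $s\ge0$ and $r\vee D\le1$. Choose $\nu_1$ with $\beta(\bar w,\nu_1)\le\varepsilon w_*/2$. If $\delta\le1$ and $\gamma(\delta)\le\varepsilon w_*/2$, a restart gives

$$\mathsf P\bigl(V(x(\tau_{\kappa(s)+\nu_1}))>w_*\bigr)\le3\varepsilon. \tag{9}$$

Take $K$ from (F3). By (I1) we can choose first an integer $m\ge K^2\vee(\nu_1+1)^2$, and then a smaller $\delta\le\varepsilon'$, such that
$$3K\sqrt m\,\bigl(\beta(w_*,m)+\gamma(\delta)\bigr)\le\varepsilon\,\alpha_1(\varepsilon').$$
Consider any solution with $V(x_0)\le w_*$ and $D\le\delta$, and any $u\in[m-\sqrt m,m]$. By (F2), (F3) and (2),

$$\mathsf P\bigl(\|x(u)\|>\Phi(\varepsilon')\bigr)\le\varepsilon+\sum_{\nu\in\mathcal I_m}\mathsf P(\|x(\tau_\nu)\|>\varepsilon')\le2\varepsilon. \tag{10}$$

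For $t\ge m$ take $s=t-m$. Then $t-\tau_{\kappa(s)+\nu_1}\in[m-\sqrt m,m]$, so (9), (10) and a restart give the claim. For $t\le m$ the claim follows from (5), after decreasing $\delta$ once more.

*Step 3: the ISS bound.* Fix $\varepsilon$. Consider the least $R\ge0$ such that $\mathsf P(\|x(t)\|>R)\le\varepsilon$ for all $t$ and all data with $r\vee D\le\varrho$. By Steps 1 and 2, it is a finite nondecreasing function of $\varrho$ that tends to $0$ with $\varrho$. It is therefore dominated by some $\Psi\in\mathcal K_\infty$.

Now restart at $\tau_{\lfloor t\rfloor}$, which is at most $t$. With probability at least $1-2\varepsilon$,
$$\|x(t)\|\le\Psi\Bigl(\alpha_1^{-1}\Bigl(\frac{\beta(\alpha_2(r),\lfloor t\rfloor)+\gamma(D)}{\varepsilon}\Bigr)\vee D\Bigr).$$
The right-hand side is an ISS bound, and Lemma 8 gives (A). □

### Proof of Proposition 6

In polar coordinates $(\varrho,\theta)$, the system (4) reads
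$$\dot\varrho=\varrho(x_1x_2-\varrho^4),\qquad\dot\theta=x_2^2.$$
The axis $x_2=0$ is invariant, so the integral of $x_2^2$ along any solution is at most $\pi$. Also
$$\frac{\mathrm d}{\mathrm dt}\varrho^2\le2\varrho^3|x_2|-2\varrho^6\le x_2^2-\varrho^6.$$
Hence the system is forward complete, and $\int_0^\infty\varrho^6\,\mathrm dt\le r^2+\pi$. Writing $w=r^6$, we get from (F4)
$$\mathsf E[\varrho(\tau_\nu)^6]\le C(1+w)(1+\nu)^{-1/2}.$$

Let $0<r\le1$. Since $\dot\varrho\le\varrho^3$, we have $\varrho\le2r$ up to time $3/(8r^2)$. The expectation is thus at most $64r^6$ for $\nu\le3/(8r^2)$. For larger $\nu$ it is at most $Cr$, by the last display. So (2) holds with
$$\beta(w,\nu)=C\min\bigl\{w^{1/6}+w,\ (1+w)(1+\nu)^{-1/2}\bigr\}.$$

Differentiation shows that $\varrho^{-2}\sin^2\theta-2\theta$ is constant along nonzero solutions. The solution starting at $\theta=\delta$, $\varrho=\sin\delta$ therefore satisfies
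$$\varrho^2=\frac{\sin^2\theta}{1+2(\theta-\delta)}.$$
Along it, $\dot\theta=\varrho^2\sin^2\theta$ is bounded away from zero for $\delta\le\theta\le\pi/2$. So the solution reaches $\theta=\pi/2$, where $\varrho^2\ge1/(1+\pi)$. As $\delta>0$ is arbitrarily small, the origin is unstable. Since $x(t)$ is not random, (A) fails. □

### Proof of Theorem 7

The system has three coordinates. The first, $z$, rises to a height $h_k$ at a rate of order $1/(w_kL_k)$. The second, $v$, checks whether the input selects level $k$ while this happens. If it does, the third coordinate is raised to about $w_k$ and takes a time of order $L_k$ to return.

Below, $C$ and the positive constants $c_1,c_2,c_3$ do not depend on $k,\nu,x_0,d$. The value of $C$ may change from line to line.

*Step 1: the construction.* Put $a_i=-1$ for $i\ne1$, $a_1=a>0$, and $\xi_n=a_{J_n}S_n$. By continuity we can choose $a$ so that $\mathsf E[e^{2\xi_1}]=1$. Then $\lambda:=\mathsf E[e^{\xi_1}]<1$. Let
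$$A_n=\xi_1+\dots+\xi_n,\qquad Z_n=\max_{0\le m\le n}(A_n-A_m).$$
The process $e^{2A_n}$ is a martingale, and $Z_n$ has the law of $\max_{m\le n}A_m$. This gives the classical Lundberg bounds

$$\mathsf P\Bigl(\sup_nA_n\ge u\Bigr)\le e^{-2u},\qquad\mathsf P(Z_n\ge u)\le e^{-2u}. \tag{11}$$

For $k\ge k_0$ define
$$L_k=2^{2^k},\qquad w_k=\Theta^{-1}(L_{k+2}),\qquad h_k=\sqrt{w_kL_k}.$$
We take $k_0\ge3$ so large that, for all $k\ge k_0$,
$$1\le w_k\le\sqrt{L_k},\qquad h_k>2e^a,\qquad h_{k+1}\ge e^{5a+5}h_k.$$
The upper bound on $w_k$ uses $\Theta(w)\ge w^8$. As in (8), the divergence of the integral gives $\sum_k1/w_k=\infty$.

Choose $C^\infty$ functions $\mathbb R\to[0,1]$ as follows.

- The function $\chi$ vanishes on $]-\infty,1/2]$ and equals $1$ on $[3/4,\infty[$.
- The functions $\varphi_k$ have disjoint supports in $]1,2[$, and $\varphi_k(d_k)=1$ at some point $d_k$.
- The function $\omega_k$ is supported in $[h_k,e^{3a+2}h_k]$ and equals $1$ on $[eh_k,e^{3a+1}h_k]$.

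Consider

$$\begin{aligned}
\dot z&=a_\sigma z+2\chi(d)\chi(2-z),\\
\dot v&=-v+\sum_k\omega_k(z)\varphi_k(d),\\
\dot y&=-\tanh y+\chi(d)\chi(v)\sum_kL_k\,\omega_k(z)\,\chi(L_k-y).
\end{aligned} \tag{12}$$

The state is $x=(z,v,H(y))$, where $H$ is an odd increasing $C^\infty$ diffeomorphism of $\mathbb R$ with $H(L_k)=w_k$. Since $w_k\le L_{k-1}$, we have $H(y)\le Cy$ for $y\ge0$.

The supports of the $\omega_k$ are disjoint and locally finite, so the vector fields are smooth. They vanish at $(x,d)=(0,0)$. The coordinate $z$ grows at most exponentially, and the forcing terms are bounded while $z$ is bounded. Hence each subsystem is forward complete.

*Step 2: pathwise bounds.* In Steps 2–4, $r\ge1$ denotes an upper bound for $\|x_0\|$.

Where $|z|\ge2$ we have $\frac{\mathrm d}{\mathrm dt}\log|z|\le a_\sigma$, with equality if $z\ge2$. Integrate from the last time at which $|z|\le2$, or from $0$ if there is none. This gives

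$$|z(s)|\le e^a\max\{|z_0|e^{A_n},\,2e^{Z_n}\}\qquad\text{for }s\in[\tau_n,\tau_{n+1}]. \tag{13}$$

Say that level $k$ *fires* at time $s\ge0$ if $\chi(v(s))\,\omega_k(z(s))>0$. Fix $\nu$, and let $E_k$ be the event that level $k$ fires at some time in $[\tau_\nu-2L_k,\tau_\nu]$. We claim that

$$|y(\tau_\nu)|\le M:=\max\bigl\{1,\ |y_0|-\tau_\nu/2,\ \sup\{L_k:E_k\text{ occurs}\}\bigr\}. \tag{14}$$

Put $g(s)=y(s)-M-(\tau_\nu-s)/2$ for $0\le s\le\tau_\nu$. Suppose that $g(s)>0$ and that the $k$-th forcing term of $\dot y$ is nonzero at $s$. Then $L_k>y(s)>M+(\tau_\nu-s)/2$. So $E_k$ occurs and $L_k>M$, which is impossible. Thus $\dot g=\frac12-\tanh y<0$ wherever $g>0$. If $g(\tau_\nu)>0$, it follows that $g(0)>0$, contrary to the definition of $M$. The bound on $-y$ follows in the same way, because the forcing is nonnegative. This proves (14).

Next, suppose that level $k$ fires at a time $s\ge s_0:=2+\log(8r)$. The coordinate $z$ needs more than two time units to move between the supports of different $\omega_l$. Hence
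$$\tfrac12<v(s)\le re^{-s}+e^{-2}+\int_{s-2}^s\varphi_k(d(u))\,\mathrm du,$$
so the integral exceeds $1/5$. Extend $d$ by zero to negative times. If $s\in[\tau_n,\tau_{n+1}]$, we conclude that $\tau_n$ lies in the deterministic set
$$\Gamma_k=\Bigl\{t:\int_{t-2}^{t+1}\varphi_k(d(u))\,\mathrm du>\tfrac15\Bigr\}.$$
Since $\sum_k\varphi_k\le1$, every input satisfies

$$\sum_k\mathbf 1_{\Gamma_k}\le15. \tag{15}$$

*Step 3: the cost of firing.* Let $\Sigma=\sum_kw_k\mathsf P(E_k)$. We show that, for a large constant $C_1$,

$$\Sigma\le C(r^2+\nu)\ \text{ for all }\nu,\qquad\qquad\Sigma\le C\ \text{ for }\nu\ge C_1r^4. \tag{16}$$

If $\nu>8L_k$, Hoeffding's inequality gives $\mathsf P(\tau_\nu-\tau_{\nu-8L_k}\le2L_k)\le e^{-L_k}$. Outside this event, and always if $\nu\le8L_k$, the event $E_k$ requires a firing in some $[\tau_n,\tau_{n+1}]$ with $(\nu-8L_k)\vee0\le n\le\nu$. A firing requires $z\ge h_k$. By (11), (13) and $h_k^2=w_kL_k$,

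$$w_k\mathsf P(E_k)\le w_ke^{-L_k}+C\,\frac{r^2+(\nu\wedge L_k)}{L_k}. \tag{17}$$

Summing over $k$ gives the first half of (16).

Now let $\nu\ge C_1r^4$, where $C_1\ge1$ is so large that this forces $9\sqrt\nu\le\nu/2$ and $s_0\le\nu/8$. Because $L_{k+1}=L_k^2$, at most one $k$ satisfies $\sqrt\nu\le L_k<\nu$. Also $r^2\le\sqrt\nu$. So the sum of (17) over the levels with $L_k\ge\sqrt\nu$ is at most $C$.

It remains to treat the levels with $L_k<\sqrt\nu$. Let $B$ be the event that $\tau_{\lceil\nu/2\rceil}\le s_0$, or that $re^{a+A_n}\ge1$ for some $n\ge\nu/2$. By the inequalities of Hoeffding and Markov,
$$\mathsf P(B)\le e^{-\nu/32}+Cr\lambda^{\nu/2}.$$
The $w_k$ in question sum to at most $2\sqrt\nu$, and $r\le\nu$. So $B$ contributes at most $C$ to $\Sigma$.

For such a level $k$, and for $\nu-8L_k\le n\le\nu$, put $Z_n'=\max_{n-L_k\le m\le n}(A_n-A_m)$. Then
$$\mathsf P(Z_n\ne Z_n')\le\sum_{l>L_k}\mathsf P(A_l>0)\le C\lambda^{L_k}.$$
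By Step 2,

$$\mathsf P(E_k\smallsetminus B)\le e^{-L_k}+CL_k\lambda^{L_k}+\sum_{n=\nu-8L_k}^{\nu}\mathsf P\bigl(2e^{a+Z_n'}\ge h_k,\ \tau_n\in\Gamma_k\bigr). \tag{18}$$

The pair $(Z_n',\ \tau_n-\tau_{n-L_k})$ is independent of $\tau_{n-L_k}$. Its second entry lies in $[0,\sqrt\nu]$, and $\nu-9\sqrt\nu\le n-L_k\le\nu$. By (F4), the conditional density of $\tau_n$ given this pair is at most $C\pi_\nu$, where
$$\pi_\nu(s)=\nu^{-1/2}\bigl(1+|s-\nu/2|/\sqrt\nu\bigr)^{-3}.$$
This is a probability density that does not depend on $k$ or $n$. By (11), each term of the sum in (18) is at most $C(w_kL_k)^{-1}\int_{\Gamma_k}\pi_\nu$. Therefore, by (15),
$$\sum_{L_k<\sqrt\nu}w_k\mathsf P(E_k\smallsetminus B)\le C+C\sum_k\int_{\Gamma_k}\pi_\nu(s)\,\mathrm ds\le C.$$
This proves (16).

*Step 4: proof of (a).* Let $\eta=\lambda\vee\mathsf E[e^{-S_1}]<1$ and $Y=H^{-1}(r)$. From (11)–(14),
$$\begin{aligned}
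\mathsf E[|z(\tau_\nu)|]&\le Cr\eta^\nu+C,\\
\mathsf E[|v(\tau_\nu)|]&\le r\eta^\nu+1,\\
\mathsf E[H(|y(\tau_\nu)|)]&\le H(1)+r\,\mathsf P(\tau_\nu\le2Y)+\Sigma.
\end{aligned}$$
Here $\mathsf P(\tau_\nu\le2Y)\le e^{2Y}\eta^\nu$, and (16) gives $\Sigma\le C+Cr^4\eta^{\nu-C_1r^4}$. Hence, for every input,

$$\mathsf E[\|x(\tau_\nu)\|]\le e^{C(r^4+Y)}\eta^\nu+C. \tag{19}$$

If $D\le1/2$, all forcing terms in (12) vanish. Then $z(\tau_\nu)=z_0e^{A_\nu}$, $v(t)=v_0e^{-t}$ and $\sinh y(t)=e^{-t}\sinh y_0$. Since $H(y)\le Cy$ for $y\ge0$,

$$\mathsf E[\|x(\tau_\nu)\|]\le\bigl(2\|x_0\|+C\sinh H^{-1}(\|x_0\|)\bigr)\eta^\nu. \tag{20}$$

If $D>1/2$, use (19) with $r=1\vee\|x_0\|$, and bound each constant term by a multiple of $D$. In both cases the estimate in (a) holds with
$$\rho(w)=\exp\bigl(C(w+w^4+H^{-1}(w))\bigr)-1.$$

For large $k$ and $w\in\,]w_{k-1},w_k]$ we have
$$H^{-1}(w)\le L_k=\sqrt{\Theta(w_{k-1})}\le\sqrt{\Theta(w)},\qquad w^4\le\sqrt{\Theta(w)}.$$
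So $\log\rho(w)\le C\sqrt{\Theta(w)}$, and $\rho(w)\eta^{\Theta(w)}\le1$ for large $w$. This proves (a).

*Step 5: a lower bound for the reflected walk.* Put $u_k=\log h_k+3a+1$ and $n_k=L_k/16$. We show that, for large $k$,

$$P_k:=\mathsf P\Bigl(\max_{n\le n_k}Z_n\ge u_k\Bigr)\ge\frac{c_1}{w_k}. \tag{21}$$

Since $Z_{n+1}=(Z_n+\xi_{n+1})\vee0$, we have
$$\mathsf E[e^{2Z_{n+1}}\mid\mathfrak G_n]\ge e^{2Z_n}+c_2\mathbf 1_{\{Z_n=0\}},\qquad c_2=\mathsf E[(1-e^{2\xi_1})\vee0]>0.$$
By (11),
$$\mathsf P(Z_n=0)\ge\mathsf P\Bigl(\sup_mA_m\le0\Bigr)\ge\mathsf P(\xi_1\le-\tfrac12)(1-e^{-1})=:c_3>0.$$
Let $\zeta$ be the first $n$ with $Z_n\ge u_k$, so that $Z_\zeta\le u_k+a$. For $n<n_k$ we have $\mathsf P(Z_n=0,\ \zeta>n)\ge c_3-P_k$. Optional stopping and (11) give
$$c_2n_k(c_3-P_k)\le\mathsf E[e^{2Z_{\zeta\wedge n_k}}]\le e^{2u_k+2a}P_k+\mathsf E[e^{2(Z_{n_k}\wedge u_k)}]\le e^{2u_k+2a}P_k+1+2u_k.$$
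Now $e^{2u_k}$ is a constant multiple of $w_kL_k$, while $u_k=O(\log L_k)$ and $w_k\ge1$. Solving for $P_k$ yields (21).

*Step 6: proof of (b).* Let $x_0=0$, and let $d$ take values in $[1,2]$. Then $v,y\ge0$. Also $\dot z\ge1$ when $0\le z\le1$. So for $t\ge1$ we have $z\ge1$ and $\frac{\mathrm d}{\mathrm dt}\log z\ge a_\sigma$.

We first bound $z$ at a deterministic time $s$. Put $u=\log(h_k/(2e^a))>0$. If $z(s)\ge h_k$, then by (13) there are $m\ge0$ and $l\ge1$ with $A_{m+l}-A_m\ge u$ and $\tau_{m+l}\in[s-1,s]$. For fixed $l$, the pair $(A_{m+l}-A_m,\ \tau_{m+l}-\tau_m)$ is independent of $\tau_m$, and its law does not depend on $m$. The expected number of switching instants in an interval of length $1$ is bounded by a constant. Summing first over $m$ and then over $l$, we get

$$\mathsf P(z(s)\ge h_k)\le C\sum_{l\ge1}\mathsf P(A_l\ge u)\le Ce^{-u}\sum_{l\ge1}\lambda^l\le\frac C{h_k}. \tag{22}$$

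Fix large integers $k_1\le k_2$ and a time $t_*\ge1+L_{k_2}/4$. The intervals
$$I_k=[t_*-L_k/4,\ t_*-L_k/8],\qquad k_1\le k\le k_2,$$
are disjoint. Suppose that $d=d_k$ on $I_k$ for each of these $k$.

Let $\kappa_k$ be the first index with $\tau_{\kappa_k}\ge t_*-L_k/4$. The $n_k$ holding intervals that follow $\tau_{\kappa_k}$ lie in $I_k$. Let $B_k$ be the event that $A_{\kappa_k+n}-A_{\kappa_k+m}\ge u_k$ for some $0\le m\le n\le n_k$. Since $\kappa_{k+1}+n_{k+1}\le\kappa_k$, successive restarts show that the $B_k$ are independent, with $\mathsf P(B_k)=P_k$.

Suppose that $B_k$ occurs and that $z(t_*-L_k/4)<h_k$. Then, during $I_k$, the coordinate $z$ rises from below $h_k$ to at least $e^{3a+1}h_k$. Where $z\ge2$, its logarithm increases at rate at most $a$. So $I_k$ contains an interval of length $3$ on which $\omega_k(z)=1$.

After the first two time units of this interval, $v\ge1-e^{-2}>3/4$. During the third, $\dot y\ge L_k-1$ as long as $y\le L_k-1$. Hence $y\ge L_k-1$ at some time in $I_k$. Since $\dot y\ge-1$ always,
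$$y(t_*)\ge\tfrac34L_k-1\ge L_{k-1},$$
and so $\|x(t_*)\|\ge w_{k_1-1}$. By (21) and (22),

$$\mathsf P\bigl(\|x(t_*)\|<w_{k_1-1}\bigr)\le\exp\Bigl(-c_1\sum_{k=k_1}^{k_2}\frac1{w_k}\Bigr)+C\sum_{k\ge k_1}\frac1{h_k}. \tag{23}$$

This holds whatever values in $[1,2]$ the input takes outside the $I_k$.

For each large $j$ take $k_1=j$. Since $\sum_k1/w_k=\infty$, we can choose $k_2$ so that the first term of (23) is at most $1/j$. Choose the times $t_*=t_j$ recursively, with $t_j\ge t_{j-1}+1+L_{k_2}/4$, so that the intervals belonging to different $j$ are disjoint. Define $d$ on all these intervals as above, and put $d=1$ elsewhere. For this single input, (23) tends to $0$ while $w_{j-1}\to\infty$. Thus $\|x(t_j)\|\to\infty$ in probability. Consequently $\mathsf E[\alpha(\|x(t_j)\|)]\to\infty$ for every $\alpha\in\mathcal K_\infty$, and (A) fails. □

## V. Remarks on Other Switching Signals

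The gap between (S) and (A) comes from the randomness of the clock. If the holding times are constant, the switching instants are deterministic, and (F2) and Lemma 8 show that the two properties coincide. With uniform holding times, (S) controls averages over windows of every polynomial length, but not the state at a prescribed time.

The exact form of the uniform law enters through the Poisson structure in Step 2 of the proof of Theorem 3. That step also uses switching instants that leave the mode unchanged. We do not know whether (A) implies (S) when every switching instant changes the mode.

We have not treated heavy-tailed holding times. The proof of Theorem 5 suggests that $\log\log\Theta(w)$ should then be replaced by the number of restarts needed to reduce a remaining time $\Theta(w)$ to order one. Nor have we treated disturbances that observe the switching instants. Such inputs can count the switches, and Step 3 of the proof of Theorem 7 does not apply to them.
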